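\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of a Lyapunov concentration result for pairwise
interaction systems on asymptotically totally mixing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Como, Fagnani, and
Zampieri on finite-state pairwise interaction network systems with fixed
parameters. The theorem says that, on asymptotically totally mixing graphs,
all stationary distributions concentrate where the derivative of a
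mean-field Lyapunov function is close to zero. We compare one step of the
system with a step in which the activated link is replaced by two
independent nodes. This avoids both the analysis of the mean drift on the
graph and the second-order expansion of the original proof. The Lyapunov
function need only be of class $\mc C^1$, and the same computation covers
approximate Lyapunov functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a Pairwise Interaction Network (PIN) model, each node of a graph holds
one of finitely many states and revises it at random, either spontaneously
or after observing a neighbor. The SIS and SIRS epidemics, the voter model,
and several evolutionary dynamics have this form \cite{Liggett,CFZ}. A basic
question is how a large population divides among the states in the long run.

On complete graphs, the state frequencies follow a mean-field ordinary
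differential equation (ODE) over bounded time horizons \cite{Kurtz}, and
limits of their stationary laws are invariant for that ODE
\cite{Benaim,BLB}. Keliger \cite{Keliger} extended the finite-horizon
approximation to undirected quasi-random graphs, in continuous time. For
fully mixed models, Stein's method gives stationary error bounds under
stability assumptions \cite{Ying16,Ying26}.

Como, Fagnani, and Zampieri \cite{CFZ} treated the stationary regime on
asymptotically totally mixing (ATM) directed graphs.\footnote{All statement
numbers and comparisons refer to the October 2024 preprint of \cite{CFZ}. We
have not examined the proofs in its 2026 journal version.} Their main
theorem states that, if $V$ is a class-$\mc C^2$ Lyapunov function for the
ODE, then its derivative $\dot V$ along the ODE tends to zero in probability
under any sequence of stationary distributions. Their proof expresses the
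mean drift on the graph through an operator acting on link frequencies. It
compares these frequencies with those of the complete graph and then with a
product distribution, and it expands $V$ to second order. This takes four
lemmas, a proposition, and an intermediate theorem. We know of no simpler
earlier proof. A derivation from \cite{Keliger} and \cite{BLB} would need a
finite-horizon limit theorem, adapted to discrete time and directed graphs,
followed by a compactness argument.

In this paper, we prove the theorem with one elementary lemma and one
computation. The idea is to remove the graph before differentiating. Let
$\Theta$ and $\Theta'$ be the state frequencies before and after one step of
a stationary system with $n$ agents. Let $\ov\Theta$ be the outcome of that
step when the activated link is replaced by two independent uniform nodes.
Then
\begin{align*}
0&=n\,\E[V(\Theta')-V(\Theta)]&&\text{(stationarity)}\\
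 &=n\,\E[V(\ov\Theta)-V(\Theta)]+o(1)&&\text{(mixing)}\\
 &=\E[\dot V(\Theta)]+o(1)&&\text{(mean value theorem).}
\end{align*}
Since $\dot V\le0$, Markov's inequality finishes the proof. The mean drift
on the graph is never computed, and no second derivative appears. We thus
obtain both main theorems of \cite{CFZ} in full, with $\mc C^1$ in place of
$\mc C^2$. The argument also controls links between agents in the same
state, where the original proof has a gap. The auxiliary finite-network
bound of \cite{CFZ} comes out with a different constant, which is larger for
two or three states and smaller for five or more
(Remark~\ref{rem:constant}).

The tools are not new. Bounding a stationary expectation with a test
function is classical \cite{GZ}, and the first and last steps above,
stationarity and Markov's inequality, are also those of \cite{CFZ}.
Comparing two dynamics on a single test function is the principle behind
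Stein's method \cite{Ying16}. The discrepancy in our lemma is the one used
in \cite{Keliger}, and the random bipartition that bounds it is a standard
device for the cut norm \cite[Sec.~7.1]{BCLSV}, \cite[App.~E]{Janson}. Our
contribution is the shorter proof obtained by combining them.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states
the results, and Section~\ref{sec:example} gives an example. The entire
proof is in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion}
concludes. The Appendix, which the proof does not use, explains the gap and
the difference in constants.

\textbf{Notation} For a finite set $\mc A$, we write $\mc P(\mc A)$ for the
set of probability vectors in $\R^{\mc A}$ and $e_i$ for the $i$-th unit
vector. For $V:\mc P(\mc A)\to\R$ of class $\mc C^1$, put
\begin{align*}
M_V&=\max_\theta\|\nabla V(\theta)\|_\infty\,,\\
\omega_V(r)&=\max_{\|\theta-\theta'\|_1\le r}
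\|\nabla V(\theta)-\nabla V(\theta')\|_\infty\,.
\end{align*}
By compactness, $M_V$ is finite and $\omega_V(r)\to0$ as $r\to0$.

\section{PIN models and problem description}\label{sec:model}

The model and the definitions below are those of \cite{CFZ}. Let
$\mc G=(\mc V,\mc E)$ be a directed graph without self-loops, with $n\ge2$
nodes and $m\ge1$ links. The \emph{parameters} $(\mc A,\rho,P,\phi)$ are a
nonempty finite state set $\mc A$, a number $\rho$ in $[0,1]$, and
row-stochastic matrices $P$ and $\phi(\ell)$, $\ell\in\mc A$, indexed by
$\mc A\times\mc A$. The \emph{PIN model} is the Markov chain $X(t)$ on
$\mc X=\mc A^{\mc V}$ that moves from a configuration $\xb$ in one of two
ways:
\begin{itemize}
\item \emph{mutation}, with probability $1-\rho$: a uniform node $u$ is
drawn and, if $\xb_u=i$, it adopts state $j$ with probability $P_{ij}$;
\item \emph{interaction}, with probability $\rho$: a uniform link $(u,v)$ is
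drawn and, if $\xb_u=i$ and $\xb_v=\ell$, node $u$ adopts state $j$ with
probability $\phi_{ij}(\ell)$.
\end{itemize}
No node other than $u$ changes state.

The \emph{type} of $\xb$ is the vector $\theta(\xb)$ in $\mc P(\mc A)$ with
entries $\theta_i(\xb)=|\{u:\xb_u=i\}|/n$. A move from $i$ to $j$ adds
$(e_j-e_i)/n$ to the type. We study the law of $\theta(\xb)$ under an
arbitrary stationary distribution $\mu$ of the chain, and write $\E_\mu$ for
the corresponding expectation. Ergodicity is not assumed.

\section{Main results}\label{sec:results}

\subsection{Limit drift and mean-field Lyapunov functions}

\begin{definition}
The \emph{limit drift} of the parameters $(\mc A,\rho,P,\phi)$ is
\begin{equation}\label{eq:drift}
\ov D(\theta)=\Big((1-\rho)P^\top
+\rho\sum_{\ell\in\mc A}\theta_\ell\,\phi(\ell)^\top\Big)\theta-\theta\,.
\end{equation}
For differentiable $V:\mc P(\mc A)\to\R$, let $\dot V=\nabla V\cdot\ov D$.
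We call $V$ a \emph{mean-field Lyapunov function} if $\dot V\le0$ on
$\mc P(\mc A)$.
\end{definition}

\subsection{Asymptotically totally mixing networks}

For $\mc S,\mc U\subseteq\mc V$, let
$\mc E_{\mc S\mc U}=\mc E\cap(\mc S\times\mc U)$.

\begin{definition}
The \emph{total mixing gap} of $\mc G$ is
\begin{equation}\label{eq:W}
W_{\mc G}=\max_{\mc S\cap\mc U=\emptyset}
\left|\frac{|\mc E_{\mc S\mc U}|}{m}-\frac{|\mc S||\mc U|}{n(n-1)}\right|.
\end{equation}
A sequence of graphs $\mc G_n$ with $n$ nodes is an \emph{ATM network} if
$W_{\mc G_n}\to0$.
\end{definition}

\subsection{Concentration of stationary distributions}

The first two statements are Theorems 1 and 2 of \cite{CFZ}, under weaker
regularity assumptions.

\begin{theorem}\label{thm:main}
Fix parameters $(\mc A,\rho,P,\phi)$ that admit a class-$\mc C^1$ mean-field
Lyapunov function $V$. Let $\mc G_n$ be an ATM network, and let $\mu_n$ be
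any stationary distribution of the PIN model on $\mc G_n$. Then, for every
$\delta>0$,
\[
\lim_{n\to\infty}\mu_n\{\xb:\dot V(\theta(\xb))>-\delta\}=1\,.
\]
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:limits}.\end{IEEEproof}

\begin{theorem}\label{thm:approx}
For $\alpha>0$, let $(\mc A,\rho,P_\alpha,\phi_\alpha)$ be parameters with
limit drift $\ov D_\alpha$, and let $V_\alpha:\mc P(\mc A)\to\R$ be of class
$\mc C^1$. Suppose that
\[
\nabla V_\alpha\cdot\ov D_\alpha\le-h+\zeta(\alpha)
\quad\text{on }\mc P(\mc A)\,,
\]
where $h$ and $\zeta$ are nonnegative functions and $\zeta(\alpha)\to0$ as
$\alpha\to0$. Let $\mu_n^{(\alpha)}$ be any stationary distributions of the
corresponding PIN models on an ATM network $\mc G_n$. Then, for every
$\delta>0$,
\[
\lim_{\alpha\to0}\liminf_{n\to\infty}
\mu_n^{(\alpha)}\{\xb:h(\theta(\xb))<\delta\}=1\,.
\]
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:limits}.\end{IEEEproof}

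Both follow from an estimate that holds on every graph.

\begin{theorem}\label{thm:finite}
Let $\mu$ be a stationary distribution of a PIN model on $\mc G$. For
$V:\mc P(\mc A)\to\R$ of class $\mc C^1$, put
\[
\eps(V,\mc G)=2|\mc A|M_V\Big(4W_{\mc G}+\frac1n\Big)
+2\,\omega_V\Big(\frac2n\Big).
\]
Then
\begin{equation}\label{eq:mean}
\big|\E_\mu[\dot V(\theta(\xb))]\big|\le\eps(V,\mc G)\,.
\end{equation}
If, in addition, $\dot V\le-h+\zeta$ for a function $h\ge0$ and a constant
$\zeta\ge0$, then, for every $\delta>0$,
\begin{equation}\label{eq:tail}
\mu\{\xb:h(\theta(\xb))<\delta\}\ge1-\frac{\zeta+\eps(V,\mc G)}{\delta}\,.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:finite}.\end{IEEEproof}

\begin{remark}\label{rem:constant}
If $V$ is of class $\mc C^2$, then $\omega_V(r)\le Lr$ for some $L$. If also
$\dot V\le\zeta$, then \eqref{eq:tail} with $h=\zeta-\dot V$ gives
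\begin{multline}\label{eq:C2}
\mu\{\xb:\dot V(\theta(\xb))>\zeta-\delta\}\\
\ge1-\frac{C}{n\delta}-8|\mc A|M_V\frac{W_{\mc G}}{\delta}
-\frac\zeta\delta\,,
\end{multline}
with $C=2|\mc A|M_V+4L$. This is the auxiliary Theorem~3 of \cite{CFZ} with
$8|\mc A|$ in place of $2|\mc A|^2$, so it implies that statement when
$|\mc A|\ge4$. For $|\mc A|=2,3$ we neither prove nor disprove the bound
with the printed constant. The Appendix shows that the argument of
\cite{CFZ} yields that constant only for a different mixing gap, for which
our proof yields it too. The constant has no effect on
Theorems~\ref{thm:main} and~\ref{thm:approx}.
\end{remark}

\section{An example of application}\label{sec:example}

\begin{example}[SIS epidemic]
Let $\mc A=\{0,1\}$, and let $\phi_{01}(1)$ be the only nonzero off-diagonal
entry of $\phi$. Assume that $b=\rho\phi_{01}(1)$, $c=(1-\rho)P_{10}$, and
$\alpha=(1-\rho)P_{01}$ are positive. Writing $z=\theta_1$,
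\begin{align*}
\ov D_1(\theta)&=\alpha(1-z)+bz(1-z)-cz\\
&=-(z-z^*)(bz+\alpha/z^*)\,,
\end{align*}
where $z^*$ is the root in $(0,1)$. The function $V=(z-z^*)^2/2$ has
$M_V\le1$, $\omega_V(r)\le r$, and $\dot V\le-\alpha(z-z^*)^2$. Hence
\eqref{eq:mean} gives, on every graph,
\[
\E_\mu\big[(\theta_1(\xb)-z^*)^2\big]\le\frac{16W_{\mc G}+8/n}{\alpha}\,.
\]
On ATM networks, this recovers the concentration of the infected fraction at
$z^*$ found in \cite{CFZ}.
\end{example}

\section{Proofs of the main concentration results}\label{sec:proofs}

\subsection{Links and independent pairs}

For $\mc S,\mc U\subseteq\mc V$, not necessarily disjoint, let
\[
\sigma(\mc S,\mc U)=\frac{|\mc E_{\mc S\mc U}|}{m}
-\frac{|\mc S||\mc U|}{n^2}\,.
\]
This is the probability that a uniform link lies in $\mc S\times\mc U$,
minus the same probability for two independent uniform nodes.

\begin{lemma}\label{lem:mix}
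For all $\mc S,\mc U\subseteq\mc V$,
\[
|\sigma(\mc S,\mc U)|\le\gamma:=4W_{\mc G}+1/n\,.
\]
\end{lemma}
\begin{IEEEproof}
Let $\lambda$ be the uniform distribution on $\mc E$, and $\kappa$ the one
on ordered pairs of distinct nodes. Let $\mc T$ be a uniformly random subset
of $\mc V$. Any pair $u\ne v$ has $u\in\mc T$ and $v\notin\mc T$ with
probability $1/4$, so
\[
(\lambda-\kappa)(\mc S\times\mc U)
=4\,\E\big[(\lambda-\kappa)
\big((\mc S\cap\mc T)\times(\mc U\setminus\mc T)\big)\big].
\]
The two sets on the right are disjoint, so this is at most $4W_{\mc G}$ in
absolute value. Two independent uniform nodes coincide with probability
$1/n$ and otherwise have law $\kappa$. Hence $\kappa(\mc S\times\mc U)$ is
within $1/n$ of $|\mc S||\mc U|/n^2$.
\end{IEEEproof}

\subsection{Concentration on finite networks}\label{sec:finite}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Draw $X(0)$ from $\mu$, and let $\Theta$ and $\Theta'$ be the types of
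$X(0)$ and $X(1)$. Let $\ov\Theta$ be the type after a step from $X(0)$ that
follows the same rules, except that an interaction uses two independent
uniform nodes $u,v$, possibly equal, instead of a link.

Given $X(0)$, the states of these two nodes are independent with law
$\Theta$. The two terms of \eqref{eq:drift} are therefore the laws of the
new and the old state of the updating node, and
\[
\E[\,n(\ov\Theta-\Theta)\mid X(0)\,]=\ov D(\Theta)\,.
\]
As $\|\ov\Theta-\Theta\|_1\le2/n$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
\big|\,n\,\E[V(\ov\Theta)-V(\Theta)]-\E[\dot V(\Theta)]\,\big|
\le2\,\omega_V(2/n)\,.
\end{equation}
By stationarity, $V(\Theta)$ may be replaced by $V(\Theta')$ in the first
expectation. So \eqref{eq:mean} follows once we show that
\begin{equation}\label{eq:compare}
\big|\,n\,\E[V(\Theta')-V(\ov\Theta)]\,\big|\le2|\mc A|M_V\gamma\,.
\end{equation}

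Condition on $X(0)=\xb$, of type $\theta$, and let $\mc S_i=\{u:\xb_u=i\}$.
For $\mc S_i\ne\emptyset$, an interaction between states $i$ and $\ell$
changes $nV$ on average by
\[
g_{i\ell}=n\sum_{j}\phi_{ij}(\ell)
\Big[V\Big(\theta+\frac{e_j-e_i}{n}\Big)-V(\theta)\Big].
\]
The two steps differ only in how the interacting pair is drawn, so
\[
n\,\E[V(\Theta')-V(\ov\Theta)\mid\xb]
=\rho\!\sum_{i:\,\mc S_i\ne\emptyset}\sum_{\ell}
\sigma(\mc S_i,\mc S_\ell)\,g_{i\ell}\,.
\]
Fix $i$. The points $\theta+(e_j-e_i)/n$, $j\in\mc A$, include $\theta$ and
are within $l_1$-distance $2/n$ of each other. Thus all $g_{i\ell}$ lie in
one interval $[-a,b]$ with $a,b\ge0$ and $a+b\le2M_V$. Since $\sigma$ is
additive in its second argument, Lemma~\ref{lem:mix} shows that the positive
$\sigma(\mc S_i,\mc S_\ell)$ sum to at most $\gamma$, and the negative ones
to at least $-\gamma$. The inner sum therefore has absolute value at most
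$(a+b)\gamma\le2M_V\gamma$. Summing over $i$ and averaging over $\xb$ proves
\eqref{eq:compare}, hence \eqref{eq:mean}.

Finally, if $0\le h\le\zeta-\dot V$, then
$\E[h(\Theta)]\le\zeta+\eps(V,\mc G)$ by \eqref{eq:mean}, and
\eqref{eq:tail} is Markov's inequality.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:approx}}
\label{sec:limits}

On an ATM network, $\eps(V,\mc G_n)\to0$ for each fixed $V$ of class
$\mc C^1$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:tail} with $h=-\dot V$ and $\zeta=0$, and let $n\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
For fixed $\alpha$, inequality \eqref{eq:tail} applied to $V_\alpha$ shows
that the lower limit in $n$ is at least $1-\zeta(\alpha)/\delta$. Now let
$\alpha\to0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

The concentration theorems of \cite{CFZ} on ATM networks follow from
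resampling the interacting pair in a single stationary step. The graph
enters only through Lemma~\ref{lem:mix}, and the continuity of $\nabla V$
only through \eqref{eq:mvt}. This is why neither the mean drift on the graph
nor second derivatives of $V$ are needed.

\appendix[The constant in the finite-network bound]

In the notation of Section~\ref{sec:proofs}, the proof of
\cite[Lemma~3]{CFZ} identifies $W_{\mc G}$ with
\[
W'_{\mc G}=\max_{\xb\in\mc X}\ \max_{i,\ell\in\mc A}
\big|(\lambda-\kappa)(\mc S_i\times\mc S_\ell)\big|\,.
\]
However, \eqref{eq:W} involves only disjoint sets and does not cover the
terms $i=\ell$. The lemma asserts that the mean drift
$D(\xb)=n\,\E[\Theta'-\Theta\mid\xb]$ satisfies
\begin{equation}\label{eq:claimed}
\|D(\xb)-\ov D(\theta(\xb))\|_1
\le2\rho|\mc A|^2W_{\mc G}+\frac{4\rho}{n-1}\,,
\end{equation}
and this can fail.

\begin{example}
Let $n=20$, and let $\mc E$ consist of the $12$ ordered pairs of distinct
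nodes in a set $\mc K$ of size four. For disjoint sets, both fractions in
\eqref{eq:W} lie in $[0,1/3]$, so $W_{\mc G}\le1/3$. Take the anti-voter
model: $\mc A=\{0,1\}$, $\rho=1$, and $u$ adopts the state opposite to that
of $v$. Let $\xb$ be the indicator of $\mc K$. Its term $i=\ell=1$ gives
$W'_{\mc G}\ge1-12/380$. Moreover, $D(\xb)=(1,-1)$ and
$\ov D(\theta(\xb))=(-3/5,3/5)$. The left side of \eqref{eq:claimed} is thus
$16/5$, while the right side is at most $8/3+4/19<3$.
\end{example}

What the argument of \cite{CFZ} establishes is therefore \eqref{eq:C2} with
$2|\mc A|^2W'_{\mc G}$ in place of $8|\mc A|W_{\mc G}$, for some $C$
depending only on $V$. Our proof gives this version as well, for every
$\mc A$. It uses Lemma~\ref{lem:mix} only when $\mc S=\mc S_i$ and $\mc U$
is a union of sets $\mc S_\ell$. For such pairs, additivity gives
$|(\lambda-\kappa)(\mc S\times\mc U)|\le|\mc A|W'_{\mc G}$, so one may take
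$\gamma=|\mc A|W'_{\mc G}+1/n$ throughout.

\end{document}
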